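\documentclass[11pt,twoside,reqno]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hm}{\mathcal{H}}
\newenvironment{pf}{\par\noindent\textit{Proof:}\ }{\hfill$\Box$\par\medskip}

\begin{document}
\title{Approximate and exact KKT conditions for Pareto solutions at almost every constraint level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we study when a local weak Pareto solution of a locally Lipschitz multiobjective problem is a limit of feasible approximate KKT points with exact complementary slackness. Kesarwani, Shukla, Dutta and Deb proved this for convex constraints with a Slater point. We prove it for arbitrary locally Lipschitz inequality constraints, without a constraint qualification, for all right-hand sides outside a null set. For convex constraints this set contains no Slater level. We also find the exact smoothness of the constraints under which, at almost every level, all local weak Pareto solutions are themselves KKT points. For $m\geq2$ objectives in $n\geq2$ variables it is $C^{1,1}$ if $m=2$, $C^{n-2,1}$ if $3\leq m<n$, and $C^{n-1,1}$ if $m\geq n$.
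\end{abstract}

\section{Introduction}
A method for multiobjective optimization is usually stopped when the Karush--Kuhn--Tucker (KKT) conditions hold up to a tolerance. Such a test can detect a solution only if it is passed by points close to that solution. Dutta et al.\ \cite{DDTA} studied this issue for scalar problems, and Kesarwani, Shukla, Dutta and Deb \cite{KSDD} for multiobjective ones. Theorem 3.6 of \cite{KSDD} assumes locally Lipschitz objectives, convex constraints and the Slater condition. It shows that each local weak Pareto solution is a limit of feasible points at which complementary slackness is exact and the KKT residual tends to zero. Zhang, Liu and Huang \cite[Theorem 4.1]{ZLH} obtain a condition of this form for nonconvex interval-valued problems, assuming the basic constraint qualification at all feasible points of a ball.

Two ways of avoiding a constraint qualification are known. The first is to weaken the conclusion. The sequential conditions of Andreani, Haeser and Mart\'{\i}nez \cite{AHM}, extended to several objectives by Giorgi, Jim\'enez and Novo \cite{GJN} and to Lipschitz data by Tuyen, Yao and Wen \cite{TYW}, hold at every solution. However, they give up both feasibility and exact complementary slackness.

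The second is to write the constraints as $g(x)\leq b$ and to discard a null set of levels $b$. Spingarn and Rockafellar \cite{SR} used Sard's theorem to show that $C^n$ constraints on $\R^n$ are qualified at almost every level, and by a theorem of Bates \cite{Bates} the class $C^{n-1,1}$ suffices. There are results of this kind for definable constraints \cite{BHP}, for selections of sufficiently smooth functions \cite{BDDR}, and for essentially smooth Lipschitz maps between spaces of equal dimension \cite{Ha}. For general Lipschitz or even $C^1$ constraints Sard's theorem is false \cite{Whitney}. With a single objective one can do without it: Clarke \cite{Clarke76}, \cite[Section 6.4]{Clarke83} showed that a Lipschitz problem is calm, and hence has multipliers, at almost every level. With several objectives, Clarke's argument gives one null set for each of uncountably many scalarizations, and we shall see that these sets can cover an interval. This leads to our first question.
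\begin{itemize}
\item \textbf{Q1:} Does the full conclusion of \cite[Theorem 3.6]{KSDD} hold at almost every level, for all local weak Pareto solutions at once, if the constraints are only locally Lipschitz?
\end{itemize}
Theorem \ref{main} shows that it does, and contains the theorem of \cite{KSDD} as a special case. For one constraint, any prescribed null set can consist of exceptional levels.

Under the hypotheses of \cite{KSDD} the solution is itself a KKT point, so a constant sequence would do. It is therefore natural to ask the following.
\begin{itemize}
\item \textbf{Q2:} Is the approximation really needed? How large can the part of the Pareto frontier without multipliers be?
\end{itemize}
With $m$ objectives, this part has zero $(m-1)$-dimensional measure at almost every level (Theorem \ref{size}). Nevertheless, there is a problem with two linear objectives and one $C^1$ constraint that has Pareto solutions at every level of an interval and no KKT point at all (Example \ref{nokkt}). The last question asks where this phenomenon stops.
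\begin{itemize}
\item \textbf{Q3:} How smooth must the constraints be so that, at almost every level, every local weak Pareto solution is a KKT point?
\end{itemize}
Theorem \ref{threshold} gives the exact answer in the H\"older scale. For two objectives $C^{1,1}$ suffices in every dimension, in place of the class $C^{n-1,1}$ required by Sard's theorem. With three objectives and $n\geq4$, the requirement jumps to $C^{n-2,1}$.

Section 2 collects the definitions and tools. We answer Q1 in Section 3, and Q2 and Q3 in Section 4. Section 5 contains concluding remarks.

\section{Preliminaries and basic tools}
The norm is Euclidean, and $\overline B_\delta(x)$ is the closed ball of radius $\delta>0$ about $x$. A \emph{rational ball} is a closed ball with rational centre and radius. We write $e=(1,\ldots,1)$ in any dimension, and $S^m$ for the unit simplex of $\R^m$. The relations $\leq$ and $<$ between vectors are required in every component. For a level $b\in\R^l$, the problem MOP($b$) is
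\begin{eqnarray*}
&&\min f(x):=(f_1(x),\ldots,f_m(x)),\\
&&\text{subject to } g_r(x)\leq b_r,\quad r=1,\ldots,l.
\end{eqnarray*}
\emph{Throughout, all $f_i,g_r:\R^n\to\R$ are locally Lipschitz.} We put $I=\{1,\ldots,m\}$, $L=\{1,\ldots,l\}$, $X_b=\{x:g(x)\leq b\}$ and $L_b(x)=\{r\in L:g_r(x)=b_r\}$.

\begin{defn}
Let $U\subseteq\R^n$, $x\in X_b\cap U$ and $\varepsilon\geq0$. The point $x$ is an $\varepsilon e$-weak Pareto solution of MOP($b$) on $U$ if no $y\in X_b\cap U$ satisfies $f(y)+\varepsilon e<f(x)$. For $\varepsilon=0$ we speak of a weak Pareto solution. It is a strict Pareto solution on $U$ if no $y\in X_b\cap U$ other than $x$ satisfies $f(y)\leq f(x)$. A solution is local if $U$ is some neighbourhood of $x$, and global if $U=\R^n$.
\end{defn}

We denote the Clarke subdifferential by $\partial^\circ$ and use the following facts from \cite[Chapter 2]{Clarke83}. For a locally Lipschitz $h$, the set $\partial^\circ h(x)$ is nonempty, compact and convex, its support function is the Clarke derivative $h^\circ(x,\cdot)$, and it contains $0$ if $x$ is a local minimizer. Further, $\partial^\circ(h_1+h_2)(x)\subseteq\partial^\circ h_1(x)+\partial^\circ h_2(x)$. Finally, each subgradient of a finite maximum is a convex combination of subgradients of the functions attaining the maximum.

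\begin{defn}\label{kkt}
Let $\sigma\geq0$. A point $y$ satisfies KKT($\sigma$) for MOP($b$) if $y\in X_b$ and there are $\lambda\in S^m$, $\mu\in\R^l_+$, $u_i\in\partial^\circ f_i(y)$ and $v_r\in\partial^\circ g_r(y)$ such that
$$\Big\|\sum_{i\in I}\lambda_iu_i+\sum_{r\in L}\mu_rv_r\Big\|\leq\sigma,\qquad \mu_r(g_r(y)-b_r)=0\ \text{ for all }r\in L.$$
A KKT point is a point satisfying KKT($0$).
\end{defn}

\begin{defn}
A set $N\subseteq\R^l$ is thin if it is contained in a Borel set that meets every line $\bar b+\R e$ in a set of one-dimensional measure zero.
\end{defn}
Countable unions of thin sets are thin, and thin sets are Lebesgue null by Fubini's theorem. A property that holds outside a thin set holds, in particular, for the constraints $g(x)\leq\tau e$ for almost every $\tau\in\R$.

We write $\Hm^\gamma$ for Hausdorff measure, so that $\Hm^0$ is counting measure. The content $\Hm^\gamma_\infty(A)$ is the infimum of $\sum_j\rho_j^\gamma$ over all finite or countable covers of $A$ by open balls of radii $\rho_j>0$. It vanishes exactly when $\Hm^\gamma(A)$ does. If $A\subset\R^m\times\R^l$ is compact, an open cover of the section $A^b=\{a:(a,b)\in A\}$ also covers all nearby sections. Hence $b\mapsto\Hm^\gamma_\infty(A^b)$ is upper semicontinuous.

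For $0<\alpha\leq1$, a function is of class $C^{k,\alpha}$ if it is $C^k$ and its derivatives of order $k$ are locally $\alpha$-H\"older. We need the following form of Sard's theorem.

\begin{thm}[Sard \cite{Sard}, Bates \cite{Bates}]\label{sard}
Let $h:\R^n\to\R^p$ be of class $C^{n-p,1}$ if $p<n$, and of class $C^1$ if $p\geq n$. Then $h(\{x:\operatorname{rank}Dh(x)<p\})$ is Lebesgue null in $\R^p$.
\end{thm}

The next lemma is the $C^{k,1}$ version of a lemma of Morse \cite{Morse}; see also \cite{Norton,Bates}. We recall the classical argument for completeness.

\begin{lem}\label{morse}
Let $h:\R^n\to\R$ be of class $C^{k,1}$, $k\geq1$. Then $\{x:\nabla h(x)=0\}$ is a countable union of sets $A_j$ such that $|h(x)-h(x')|\leq C_j\|x-x'\|^{k+1}$ for all $x,x'\in A_j$.
\end{lem}
\begin{pf}
We claim the following for every $k\geq0$ and $A\subseteq\R^n$. There are countably many sets $A_j$ with union $A$, compact convex sets $W_j$ in Euclidean spaces, and bi-Lipschitz embeddings $\gamma_j:W_j\to\R^n$ with $A_j\subseteq\gamma_j(W_j)$, such that every $u\in C^{k,1}(\R^n)$ vanishing on $A$ satisfies
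$$|u(\gamma_j(t))|\leq C_{u,j}\|t-t'\|^{k+1}\quad\text{whenever } t,t'\in W_j,\ \gamma_j(t')\in A_j.$$
We use induction on $n+k$. If $k=0$ or $n=0$, identity maps of closed balls will do. Otherwise, let $A'$ consist of the points of $A$ at which all such functions $u$ have zero gradient. The case $(n,k-1)$, applied to $A'$ and the partial derivatives of $u$, gives $\|\nabla u(\gamma_j(t))\|\leq C\|t-t'\|^k$. Integration along the segment from $t'$ to $t$ gives the required bound for the pieces of $A'$.

By the implicit function theorem, each point of $A\setminus A'$ has a neighbourhood $U$ with $A\cap U\subseteq\gamma(\R^{n-1})$, where $\gamma$ parametrizes the graph of a compactly supported $C^{k,1}$ function over a coordinate hyperplane. Apply the case $(n-1,k)$ to $\gamma^{-1}(A\cap U)$ and the functions $u\circ\gamma$, and compose the resulting embeddings with $\gamma$. Countably many $U$ cover $A\setminus A'$, which proves the claim.

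Now use the claim with $k-1$ and $A=\{\nabla h=0\}$, apply it to the partial derivatives of $h$, and integrate once more.
\end{pf}

Our examples use the following Cantor set $K$. Start with $[0,1]$. At stage $\nu\geq1$, remove from the centre of each of the $2^{\nu-1}$ remaining intervals an open interval of length $\ell_\nu=2^{-\nu}\nu^{-2}$. This is possible because the total length removed is $\pi^2/12<1$. For $t\in K$, let $\omega_\nu(t)$ be $0$ or $1$ according as $t$ falls into the left or the right part at stage $\nu$. These digits identify $K$ with $\{0,1\}^{\mathbb N}$ in lexicographic order. Two points of $K$ at distance less than $\ell_\nu$ have the same first $\nu$ digits.

\section{Approximate KKT conditions}
We begin with a scalar lemma. Its first two assertions are Clarke's calmness argument \cite{Clarke76,Clarke83}, and the third is the usual multiplier rule under the Slater condition. For a locally Lipschitz $\phi:\R^n\to\R$ and a closed ball $B$, put $v(b)=\inf\{\phi(x):x\in B\cap X_b\}$ and
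$$D(\phi,B)=\Big\{b\in\R^l:\ v(b)<\infty,\ \sup_{t\in\mathbb Q,\,t>0}\frac{v(b)-v(b+te)}{t}=\infty\Big\}.$$

\begin{lem}\label{calm}
The set $D(\phi,B)$ is thin. If $b\notin D(\phi,B)$ and $y\in\operatorname{int}B$ minimizes $\phi$ on $B\cap X_b$, then there are $\mu_r\geq0$ with
\begin{equation}\label{rule}
0\in\partial^\circ\phi(y)+\sum_{r\in L_b(y)}\mu_r\partial^\circ g_r(y).
\end{equation}
If all $g_r$ are convex and $g(\hat x)<b$ for some $\hat x$, then \eqref{rule} holds at every local minimizer $y$ of $\phi$ on $X_b$.
\end{lem}
\begin{pf}
Since $B$ is compact, $v$ is lower semicontinuous, and so $D(\phi,B)$ is Borel. The function $\tau\mapsto v(\bar b+\tau e)$ is finite exactly on a half-line, where it is bounded and nonincreasing. It is differentiable at almost every point of this half-line, and at such points the supremum above is finite. Thus $D(\phi,B)$ is thin.

Let $b$ and $y$ be as in the second assertion. By monotonicity there is $c\geq0$ with $v(b+te)\geq v(b)-ct$ for all real $t\geq0$. Put $t(x)=\max\{0,g_1(x)-b_1,\ldots,g_l(x)-b_l\}$. Every $x\in B$ lies in $X_{b+t(x)e}$, so
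$$\phi(x)+c\,t(x)\geq v(b)=\phi(y)+c\,t(y).$$
The sum and maximum rules now give \eqref{rule}.

In the convex case, $y$ is an unconstrained local minimizer of the maximum of $\phi-\phi(y)$ and the functions $g_r-b_r$. Hence $0\in\mu_0\partial^\circ\phi(y)+\sum_{r\in L_b(y)}\mu_r\partial^\circ g_r(y)$ with nonnegative coefficients of sum one. If $\mu_0=0$, then $y$ minimizes the convex function $\sum_{r\in L_b(y)}\mu_r(g_r-b_r)$. This function is zero at $y$ and negative at $\hat x$, a contradiction. So we may divide by $\mu_0$.
\end{pf}

The next theorem answers \textbf{Q1}. The point of the proof is that countably many scalar problems suffice once a small residual is allowed.

\begin{thm}\label{main}
Let $f$ and $g$ be locally Lipschitz. There is a thin set $N\subset\R^l$ such that the following statements hold for MOP($b$) whenever $b\notin N$.
\begin{enumerate}
\item[(i)] Let $x$ be an $\varepsilon e$-weak Pareto solution on $\overline B_\delta(x)$, where $\varepsilon\geq0$, and let $\sigma>\varepsilon/\delta$. Then some $y$ with $\|y-x\|<\delta$ satisfies KKT($\sigma$).
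\item[(ii)] Let $x_0$ be a local weak Pareto solution, and let $\varepsilon_k>0$ tend to $0$. Then there are feasible points $y^k$ that satisfy KKT($\sqrt{\varepsilon_k}$) and $\|y^k-x_0\|<\sqrt{\varepsilon_k}$.
\item[(iii)] Every local strict Pareto solution is a limit of local weak Pareto solutions that are KKT points.
\end{enumerate}
If all $g_r$ are convex, then $N$ contains no level at which the Slater condition holds.
\end{thm}
\begin{pf}
Consider the countable family of test functions
$$\phi(y)=\max_{i\in I}(f_i(y)-a_i)+\rho\|y-q\|,\qquad a\in\mathbb Q^m,\ q\in\mathbb Q^n,\ \rho\in\mathbb Q,\ \rho\geq0.$$
Let $N$ be the set of levels $b$ for which some test function has a local minimizer on $X_b$ at which \eqref{rule} has no solution $\mu\geq0$. A local minimizer minimizes $\phi$ on $B\cap X_b$ for some rational ball $B$ containing it in its interior. By Lemma \ref{calm}, $N$ lies in a countable union of sets $D(\phi,B)$, and so it is thin. The same lemma gives the last assertion of the theorem.

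Fix $b\notin N$. By \eqref{rule} and the sum and maximum rules, every local minimizer on $X_b$ of a test function with parameter $\rho$ satisfies KKT($\rho$).

(i) Choose a rational $\rho\in(\varepsilon/\delta,\sigma)$, and then $\eta>0$ with $\varepsilon+4\eta<\rho\delta$. Put
$$\phi_0(y)=\max_{i\in I}(f_i(y)-f_i(x))+\rho\|y-x\|.$$
Taking $a$ near $f(x)$ and $q$ near $x$, we get a test function with $|\phi-\phi_0|\leq2\eta$ on $\R^n$. Let $y$ minimize $\phi$ on the compact set $X_b\cap\overline B_\delta(x)$. The assumption on $x$ gives
$$-\varepsilon+\rho\|y-x\|\leq\phi_0(y)\leq\phi_0(x)+4\eta=4\eta.$$
Hence $\|y-x\|<\delta$. So $y$ is a local minimizer of $\phi$ on $X_b$, and it satisfies KKT($\rho$).

(ii) Apply (i) with $\varepsilon=0$, $\sigma=\sqrt{\varepsilon_k}$ and a sufficiently small $\delta\leq\sqrt{\varepsilon_k}$.

(iii) Let $x_0$ be a strict Pareto solution on $\overline B_\delta(x_0)$, where $\delta$ is as small as we please. By compactness there is $\eta>0$ such that $\max_i(f_i(y)-f_i(x_0))\geq3\eta$ for all $y\in X_b$ with $\|y-x_0\|=\delta$. Take a test function with $\rho=0$ and $\|a-f(x_0)\|\leq\eta$. Its minimizers on $X_b\cap\overline B_\delta(x_0)$ lie in the open ball. They are therefore KKT points and local weak Pareto solutions.
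\end{pf}

\begin{remark}\rm
Theorem 3.6 of \cite{KSDD} is part (ii) for convex constraints satisfying the Slater condition at $b=0$; all three sequences in that theorem may be taken equal to $\{y^k\}$. The normalization $\|\lambda\|=1$ used there is obtained by applying (ii) to $\varepsilon_k/m$ and rescaling the multipliers. The proofs above use only Fermat's rule and the sum and maximum rules, so Theorem \ref{main} also holds with the smaller limiting subdifferential.
\end{remark}

\begin{remark}\rm
The theorem also yields the known qualification-free condition at \emph{every} level. Let $x_0$ be a weak Pareto solution of MOP($b$) on a closed ball about $x_0$, with $b$ arbitrary. Choose $\tau_k\downarrow0$ with $b+\tau_ke\notin N$. By compactness, $x_0$ is an $\varepsilon_ke$-weak Pareto solution of MOP($b+\tau_ke$) on that ball for some positive $\varepsilon_k\to0$. For large $k$, apply (i) with $\delta=\sqrt{\varepsilon_k}$ and $\sigma=2\sqrt{\varepsilon_k}$. We get $y^k\to x_0$ with residuals tending to zero, and $\mu^k_r>0$ only if $g_r(y^k)=b_r+\tau_k$. For inequality constraints, this gives the approximate KKT condition of \cite[Definition 3.2]{TYW}.
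\end{remark}

For smooth objectives the exceptional set can be chosen before the objectives are known.

\begin{cor}\label{uniform}
Let $g$ be locally Lipschitz. There is a thin set, depending only on $g$, outside which (i) and (ii) of Theorem \ref{main} hold for every $m$ and every $C^1$ map $f:\R^n\to\R^m$.
\end{cor}
\begin{pf}
Take the union of the sets $N$ over all polynomial objective maps with rational coefficients. Given $f,x,\varepsilon,\delta,\sigma$ as in (i), choose $\eta>0$ with $\sigma-\eta>(\varepsilon+2\eta)/\delta$. There is such a polynomial map $\tilde f$ with $|\tilde f_i-f_i|\leq\eta$ and $\|\nabla\tilde f_i-\nabla f_i\|\leq\eta$ on $\overline B_\delta(x)$. On this ball $x$ is an $(\varepsilon+2\eta)e$-weak Pareto solution for $\tilde f$. So some $y$ in the open ball satisfies KKT($\sigma-\eta$) for $\tilde f$, and hence KKT($\sigma$) for $f$. Part (ii) follows as before.
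\end{pf}

Two examples show the limits of these results. The first shows that for $l=1$ nothing more than measure zero can be said about the size of $N$.

\begin{example}\label{null}\rm
Let $N_0\subset\R$ be any null set, and choose open sets $U_k\supseteq N_0$ of measure at most $2^{-k}$. Put $h(t)=\int_0^t(1+\sum_{k\geq1}\mathbf 1_{U_k})$, $g=h^{-1}$ and $f(x)=-x$. Then $g$ is increasing and $1$-Lipschitz, and $h(b)$ solves MOP($b$). Let $b\in N_0$. For each $k$, the function $g$ is $1/k$-Lipschitz near $h(b)$, so $\partial^\circ g(h(b))=\{0\}$. The constraint is inactive at all other feasible points. Hence no point satisfies KKT($\sigma$) with $\sigma<1$.
\end{example}

The second shows that Corollary \ref{uniform} fails for nonsmooth objectives. In particular, Theorem \ref{main} cannot be obtained by proving that some constraint qualification holds at almost every level. We use Grinberg's device \cite{Grinberg} of adding two Cantor sets of critical values.

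\begin{example}\rm
Define $\chi:\R\to\R$ by $\chi(0)=0$ and the following derivative. Let $\chi'=0$ on $K$, and $\chi'(t)=\operatorname{dist}(t,[0,1])$ outside $[0,1]$. On each interval removed at stage $\nu$, let $\chi'$ be the symmetric tent function with integral $3^{-\nu}$. The heights $2\cdot3^{-\nu}/\ell_\nu$ tend to zero. Thus $\chi$ is $C^1$ and strictly increasing, and $\chi(t)=\sum_\nu2\omega_\nu(t)3^{-\nu}$ on $K$.

Put $g(x)=\chi(x_1)+\chi(x_2)$. By the ternary expansion of $b/2$, each $b\in[0,2]$ equals $g(z)$ for some $z\in K^2$. For this $b$, write $\xi=x-z$ and let
$$f(x)=\max\{\xi_1-3\xi_2,\ \xi_2-3\xi_1\}.$$
On $X_b$ we have $\min\{\xi_1,\xi_2\}\leq0$, and hence $f\geq0=f(z)$. So $z$ is a global minimizer. Let $x\in X_b$. If $\xi_1\neq\xi_2$, one coordinate of $\nabla f(x)+\mu\nabla g(x)$ is at least $1$ for all $\mu\geq0$. If $\xi_1=\xi_2$, then either the constraint is inactive, or $x=z$ and $\nabla g(x)=0$; moreover, every subgradient of $f$ has coordinate sum $-2$. Hence no point satisfies KKT($\sigma$) with $\sigma<1$.
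\end{example}

\section{Exact KKT conditions, smoothness, and the number of objectives}
In this section, we study the set
$$E_b=\{x:\ x\text{ is a local weak Pareto solution of MOP}(b)\text{ and not a KKT point}\}.$$
The idea is to apply a Sard type argument in the objective space $\R^m$ instead of the decision space $\R^n$. The first lemma is a variant of the covering arguments used for Sard's theorem in H\"older classes (compare \cite{Bates,FKR}). We prove it because our functions are defined only on a compact set.

\begin{lem}\label{level}
Let $Z\subset\R^d$ be compact and $1<s\leq d$. Suppose that $V:Z\to\R$ satisfies $|V(a)-V(a')|\leq C\|a-a'\|^s$ for all $a,a'\in Z$. Then $\Hm^{d-s}(V^{-1}(\tau))=0$ for almost every $\tau$. In particular, $V(Z)$ is null if $s=d$.
\end{lem}
\begin{pf}
Fix an integer $k\geq1$ and let $0<\delta\leq1$. The constants $C_1,C_2,C_3$ below depend on neither. At most $C_1\delta^{-d}$ closed cubes of the grid of side $\delta$ meet $Z$. Let $U_\delta$ be their union. As $Z$ is compact, the volume $|U_\delta\setminus Z|$ tends to zero with $\delta$.

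Divide each of these cubes $Q$ into $k^d$ equal subcubes, and call $Q$ \emph{full} if all of them meet $Z$. In a full cube, any two points of $Z$ are joined by a chain in $Z$ with at most $k$ steps, each of length at most $2\sqrt d\,\delta/k$. Hence $\operatorname{diam}V(Z\cap Q)\leq C_2k^{1-s}\delta^s$. Each of the other cubes has a subcube in $U_\delta\setminus Z$, so there are at most $k^d\delta^{-d}|U_\delta\setminus Z|$ of them. For these, $\operatorname{diam}V(Z\cap Q)\leq C_2\delta^s$.

The set $V^{-1}(\tau)$ is covered by the cubes $Q$ with $\tau\in V(Z\cap Q)$. Therefore
\begin{align*}
\int_\R\Hm^{d-s}_\infty(V^{-1}(\tau))\,d\tau&\leq\sum_Q(\sqrt d\,\delta)^{d-s}\operatorname{diam}V(Z\cap Q)\\
&\leq C_3\big(k^{1-s}+k^d|U_\delta\setminus Z|\big).
\end{align*}
Let $\delta\to0$ and then $k\to\infty$.
\end{pf}

\begin{defn}
Let $s>1$. A local weak Pareto solution $x$ of MOP($b$) is $s$-degenerate if there are $w\in\R^n$ and $C>0$ such that, for all small $t\geq0$,
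$$f(x+tw)\leq f(x)-te\quad\text{and}\quad g(x+tw)\leq b+Ct^se.$$
The set of these solutions is denoted by $E^s_b$.
\end{defn}
At such a solution all objectives improve by $t$ at a cost of order $t^s$ in the level. This forces the level to be a very flat function of the objective values, which is the key to the next result.

\begin{prop}\label{deg}
Let $1<s\leq m$. Then $\Hm^{m-s}(f(E^s_b))=0$ for all $b$ outside a thin set.
\end{prop}
\begin{pf}
Fix a rational ball $B$, an integer $j\geq1$, and a rational ball $Q\subset\R^m$ of diameter less than $1/j$. Let $P$ be the set of pairs $(x,b)$ with $x\in B$, $f(x)\in Q$ and $\|b\|\leq j$ that have the following two properties.
\begin{description}
\item[(P1)] No $y\in B$ satisfies both $f(y)<f(x)$ and $g(y)<b$.
\item[(P2)] There is $w$ with $\|w\|\leq j$ such that, for all $t\in[0,1/j]$,
$$x+tw\in B,\qquad f(x+tw)\leq f(x)-te,\qquad g(x+tw)\leq b+jt^se.$$
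\end{description}
Both properties pass to limits, so $P$ and $A=\{(f(x),b):(x,b)\in P\}$ are compact. Every pair $(x,b)$ with $x\in E^s_b$ belongs to one of the countably many sets $P$. It thus suffices to show that $\{b:\Hm^{m-s}_\infty(A^b)>0\}$ is thin. This set is Borel by upper semicontinuity.

Fix $\bar b$, and let $(x,\bar b+\tau e)$ and $(x',\bar b+\tau'e)$ belong to $P$. Take $w$ as in (P2) for the first pair, and let $\|f(x)-f(x')\|<t\leq1/j$. The point $y=x+tw\in B$ satisfies
$$f(y)\leq f(x)-te<f(x'),\qquad g(y)\leq\bar b+(\tau+jt^s)e.$$
By (P1) for the second pair, $\tau'\leq\tau+jt^s$. Letting $t$ decrease and exchanging the pairs, we obtain
$$|\tau-\tau'|\leq j\|f(x)-f(x')\|^s.$$
So the compact set $\{(a,\tau):(a,\bar b+\tau e)\in A\}$ is the graph of a function $V$ as in Lemma \ref{level}, with $d=m$. Since $V^{-1}(\tau)=A^{\bar b+\tau e}$, the result follows.
\end{pf}

\begin{lem}\label{dir}
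Let $g$ be $C^1$ and $x\in E_b$. There is $w\in\R^n$ such that $f(x+tw)\leq f(x)-te$ for all small $t\geq0$, and $\langle\nabla g_r(x),w\rangle\leq0$ for all $r\in L_b(x)$. Moreover, $L_b(x)\neq\emptyset$ and the gradients $\nabla g_r(x)$, $r\in L_b(x)$, are linearly dependent.
\end{lem}
\begin{pf}
Let $\Gamma$ be the convex hull of $\bigcup_i\partial^\circ f_i(x)$, and let $\Lambda$ be the convex cone generated by the active gradients. Then $\Gamma+\Lambda$ is closed and convex, and it does not contain $0$ because $x$ is not a KKT point. So there is $w$ with $\langle u+v,w\rangle\leq-2$ for all $u\in\Gamma$ and $v\in\Lambda$. It follows that $\langle v,w\rangle\leq0$ on $\Lambda$ and that $f_i^\circ(x,w)\leq-2$ for all $i$. This proves the first assertion.

If the second assertion were false, some $w'$ would satisfy $\langle\nabla g_r(x),w'\rangle=-1$ for all $r\in L_b(x)$. For small $\eta>0$ and then small $t>0$, the point $x+t(w+\eta w')$ would be feasible and would strictly improve every objective. This is impossible.
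\end{pf}

We can now bound the part of the frontier that has no multipliers, as asked in \textbf{Q2}. The bounds do not depend on $n$.

\begin{thm}\label{size}
Let $f$ and $g$ be locally Lipschitz.
\begin{enumerate}
\item[(i)] For all $b$ outside a thin set, $\Hm^{m-1}(f(E_b))=0$.
\item[(ii)] If $m\geq2$ and $g$ is of class $C^{1,\alpha}$ with $0<\alpha\leq1$, then $\Hm^{m-1-\alpha}(f(E_b))=0$ for all $b$ outside a thin set.
\end{enumerate}
\end{thm}
\begin{pf}
(i) Fix a rational ball $B$ and let $H=e^\perp\subset\R^m$. For $a\in H$, put $\phi_a=\max_i(f_i-a_i)$ and $v(a,b)=\inf_{B\cap X_b}\phi_a$. The function $v$ is jointly lower semicontinuous, and it is $1$-Lipschitz in $a$ when $B\cap X_b\neq\emptyset$. Hence $D=\{(a,b):a\in H,\ b\in D(\phi_a,B)\}$ is Borel, and so is the function $b\mapsto\Hm^{m-1}(D^b)$. By Lemma \ref{calm} and Fubini's theorem on each $H\times(\bar b+\R e)$, this function vanishes outside a thin set.

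Let $x\in E_b\cap\operatorname{int}B$ be a weak Pareto solution on $B$, and write $f(x)=a+te$ with $a\in H$. Then $x$ minimizes $\phi_a$ on $B\cap X_b$, and $t=v(a,b)$. As $x$ is not a KKT point, Lemma \ref{calm} gives $a\in D^b$. So $f(x)$ lies in the image of $D^b$ under the Lipschitz map $a\mapsto a+v(a,b)e$, which is $\Hm^{m-1}$-null whenever $D^b$ is. Take the union over all $B$.

(ii) Let $x\in E_b$ and take $w$ from Lemma \ref{dir}. For small $t\geq0$, the active constraints satisfy $g_r(x+tw)\leq b_r+Ct^{1+\alpha}$, and the others remain inactive. Thus $E_b\subseteq E_b^{1+\alpha}$, and Proposition \ref{deg} applies.
\end{pf}

For $m=1$, part (i) says that $E_b$ is empty at almost every level, which is Clarke's result. For $m,n\geq2$ we put
$$\kappa=\kappa(m,n)=\begin{cases}2&\text{if }m=2,\\ n-1&\text{if }3\leq m<n,\\ n&\text{if }m\geq n.\end{cases}$$
To show that $\kappa$ is the exact threshold in \textbf{Q3}, we need functions that are critical on a Cantor set and have prescribed values there. Such constructions go back to Whitney \cite{Whitney} and Kaufman \cite{Kaufman}. Here we need in addition a one-sided inequality off the Cantor set, which will give Pareto optimality.

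Fix $d\geq2$. Write each integer $p\geq1$ as $p=j+d(\nu-1)$ with $1\leq j\leq d$, and put $\beta_p(z)=\omega_\nu(z_j)$ for $z\in K^d$. The digits $\beta_p$ identify $K^d$ with $\{0,1\}^{\mathbb N}$. For $t\in\R$, let $t^*$ be the nearest point of $K$, taking the smaller one in case of a tie. For $x\in\R^d$, put $x^*=(x_1^*,\ldots,x_d^*)$. Finally, fix a $C^\infty$ function $h_d\geq0$ on $\R^d$ whose zero set is $K^d$.

\begin{lem}\label{ext}
Let $0<\theta<1$ and $s:=d\log_2(1/\theta)>1$, and suppose $|c_p|\leq\theta^p$ for all $p$. There is $\Psi:\R^d\to\R$, of class $C^{k,\alpha}$ whenever $k+\alpha<s$, such that
$$\Psi(z)=\sum_{p\geq1}c_p\beta_p(z)\quad\text{and}\quad\nabla\Psi(z)=0\qquad\text{for }z\in K^d,$$
and $\Psi(x)>\Psi(x^*)$ for $x\notin K^d$.
\end{lem}
\begin{pf}
For $p=j+d(\nu-1)$, put $u_p(t)=c_p\omega_\nu(t^*)$. If $t_0\in K$ and $|t-t_0|<\ell_\nu/2$, then $|t^*-t_0|<\ell_\nu$, and so $u_p(t)=u_p(t_0)$. Let $\psi_p$ be the convolution of the function
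$$t\mapsto\sup\{u_p(t'):|t'-t|<\ell_\nu/8\}$$
with a fixed nonnegative mollifier, rescaled to have support in $(-\ell_\nu/8,\ell_\nu/8)$. Then $\psi_p\geq u_p$ on $\R$, and $\psi_p$ equals the constant $u_p(t_0)$ near each $t_0\in K$. Moreover $|\psi_p^{(k)}|\leq C_k\theta^p\ell_\nu^{-k}$ for every $k\geq0$. Interpolating between $k$ and $k+1$, we see that the $C^{k,\alpha}$ norm of $\psi_p$ is at most
$$C\theta^p\ell_\nu^{-k-\alpha}\leq C'\nu^{2(k+\alpha)}2^{-(s-k-\alpha)\nu}.$$
These bounds are summable when $k+\alpha<s$. Therefore
$$\Psi(x)=h_d(x)+\sum_{j=1}^d\sum_{\nu\geq1}\psi_{j+d(\nu-1)}(x_j)$$
has the stated smoothness and can be differentiated term by term. It has the stated values and gradients on $K^d$, and $\Psi(x)\geq h_d(x)+\Psi(x^*)$ for all $x$.
\end{pf}

We now come to the main result of this section.

\begin{thm}\label{threshold}
Let $m,n\geq2$ and $\kappa=\kappa(m,n)$.
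\begin{enumerate}
\item[(i)] If $f$ is locally Lipschitz and $g$ is of class $C^{\kappa-1,1}$, then for almost every $b\in\R^l$ every local weak Pareto solution of MOP($b$) is a KKT point.
\item[(ii)] There are a $C^1$ map $f:\R^n\to\R^m$ and a single constraint $g$, of class $C^{\kappa-1,\alpha}$ for every $\alpha<1$, such that for every $b\in[0,1)$ the problem MOP($b$) has a global strict Pareto solution that is not a KKT point. If $m=2$ or $m\geq n-1$, then $f$ can be taken linear.
\end{enumerate}
\end{thm}
\begin{pf}
(i) For $m=2$ this is Theorem \ref{size}(ii) with $\alpha=1$. In general, if $x\in E_b$ and $J=L_b(x)$, then $(b_r)_{r\in J}$ is a critical value of $(g_r)_{r\in J}$ by Lemma \ref{dir}. If $m\geq n$, Theorem \ref{sard} applies to every nonempty $J\subseteq L$, and the result follows as in \cite{SR}.

Let $3\leq m<n$, so that $g\in C^{n-2,1}\subseteq C^{m-1,1}$. Theorem \ref{sard} still applies to every $J$ with at least two elements. Hence, for almost every $b$, each $x\in E_b$ has exactly one active index $r$, and $\nabla g_r(x)=0$. There are two possibilities.

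Suppose first that all derivatives of $g_r$ of orders $1,\ldots,m-1$ vanish at $x$. With $w$ from Lemma \ref{dir}, Taylor's formula gives $g_r(x+tw)\leq b_r+Ct^m$ for small $t\geq0$. Thus $x\in E^m_b$. By Proposition \ref{deg} with $s=m$, this set is empty for almost every $b$.

Otherwise $x$ belongs to the set $T_r$ of critical points of $g_r$ at which some derivative of order between $2$ and $m-1$ is nonzero. Then $b_r\in g_r(T_r)$, so it remains to show that $g_r(T_r)$ is null. At each point of $T_r$, some partial derivative $u$ of $g_r$ of order between $1$ and $m-2$ satisfies $u=0$ and $\nabla u\neq0$. So $T_r$ lies in finitely many $C^1$ hypersurfaces. It is therefore covered by countably many sets $\gamma(W)$, with $W\subset\R^{n-1}$ compact and $\gamma:W\to\R^n$ Lipschitz. Let $A_j$ be the sets given by Lemma \ref{morse} for $g_r$ and $k=n-2$. On the compact set $\gamma^{-1}(\operatorname{cl}A_j)$, the function $V=g_r\circ\gamma$ satisfies
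$$|V(a)-V(a')|\leq C\|a-a'\|^{n-1}.$$
By Lemma \ref{level} with $s=d=n-1$, the image of this compact set under $V$ is null. Countably many such images cover $g_r(T_r)$, which proves (i).

\medskip
(ii) Put $d=\kappa$, and let $G$ be given by Lemma \ref{ext} with $\theta=1/2$ and $c_p=2^{-p}$. Then $G\in C^{\kappa-1,\alpha}$ for every $\alpha<1$. For $b\in[0,1)$, let $z^b\in K^d$ have as its digits the binary expansion of $b$ that does not end in an infinite string of ones. Then $G(z^b)=b$. Suppose that $z\in K^d$, $z\neq z^b$ and $G(z)\leq b$. By the choice of the expansion, the first index $p$ at which the digits of $z$ and $z^b$ differ satisfies
\begin{equation}\label{digit}
\beta_p(z)=0,\qquad\beta_p(z^b)=1,\qquad b-G(z)\leq2^{1-p}.
\end{equation}
Write $x=(y,t)\in\R^d\times\R^{n-d}$, where $t$ is absent if $d=n$, and put
$$g(y,t)=G(y)+13\|t\|^2,\qquad x^b=(z^b,0).$$
Then $g(x^b)=b$ and $\nabla g(x^b)=0$. We shall choose $f$ with two properties:
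\begin{description}
\item[(a)] some $w\in\R^n$ satisfies $\langle\nabla f_i(x^b),w\rangle=-1$ for all $i\in I$;
\item[(b)] if $(y,t)\in X_b$ and $f(y,t)\leq f(x^b)$, then $y^*=z^b$.
\end{description}
By (a), $x^b$ is not a KKT point. In the situation of (b) we get $G(y)+13\|t\|^2\leq b=G(y^*)$, which forces $y=y^*=z^b$ and $t=0$. So $x^b$ is a global strict Pareto solution.

In checking (b) we put $z=y^*$ and suppose that $z\neq z^b$. Since $G(z)\leq G(y)\leq b$, we may take $p$ as in \eqref{digit}.

\emph{Case 1: $m=2$ or $m\geq n-1$.} Here $d\leq m$. Put $f_i(y,t)=-y_i$ for $i\leq d$, and $f_i=f_1$ for $i>d$. Property (a) holds with $w=(e,0)$. In (b) we have $y\geq z^b$, and hence $z\geq z^b$. But if $p=j+d(\nu-1)$, then $z_j$ and $z^b_j$ have the same first $\nu-1$ digits, and \eqref{digit} gives $z_j<z^b_j$. This is a contradiction.

\emph{Case 2: $3\leq m\leq n-2$.} Here $d=n-1\geq4$ and $t\in\R$. Let $\theta=2^{-1/2}$. For $i=1,2,3$, let $F_i$ be given by Lemma \ref{ext} with $c_p=-\theta^p$ if $p\equiv i\pmod 3$, and $c_p=0$ otherwise. These functions are $C^1$, because $s=d/2>1$. Put
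$$f_i(y,t)=F_i(y)-t\quad(i=1,2,3),\qquad f_i=f_1\quad(i>3).$$
Property (a) holds with $w=(0,1)$. For (b), choose $i\in\{1,2,3\}$ with $i\equiv p\pmod3$. From $f_i(y,t)\leq f_i(x^b)$ and $F_i(y)\geq F_i(z)$ we get
$$t\geq F_i(z)-F_i(z^b)\geq\theta^p-\sum_{k\geq1}\theta^{p+3k}=\theta^p\Big(1-\frac1{2\sqrt2-1}\Big)>\frac25\,\theta^p.$$
Hence $13t^2>\frac{52}{25}\,2^{-p}>2^{1-p}\geq b-G(z)\geq b-G(y)$. This contradicts $(y,t)\in X_b$ and completes the proof.
\end{pf}

\begin{remark}\rm
Restricting attention to Geoffrion proper solutions does not lower the threshold. In part (ii), replace $f$ by $\tilde f=f-\frac1{m+1}(\sum_jf_j)e$, so that $f=\tilde f+(\sum_j\tilde f_j)e$. For $x\in X_b$, put $\Delta=\tilde f(x)-\tilde f(x^b)$. Optimality for $f$ gives $\max_j\Delta_j+\sum_j\Delta_j\geq0$, and hence $-\Delta_i\leq m\max_j\Delta_j$ for all $i$. Thus $x^b$ is Geoffrion proper for $\tilde f$ with the preset trade-off bound $\hat M=m$, in the sense of \cite{KSDD}. It is still not a KKT point, since $\langle\nabla\tilde f_i(x^b),w\rangle=-1/(m+1)$ for all $i$.
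\end{remark}

The last example completes the answer to \textbf{Q2}. It shows that the residual in Theorem \ref{main}(ii) cannot be taken to be zero, and that strictness cannot be dropped from Theorem \ref{main}(iii).

\begin{example}\label{nokkt}\rm
Take $G$ and $z^b$ as above with $d=2$. For $(y,t)\in\R^2\times\R$, put
$$f(y,t)=(-y_1,-y_2),\qquad g(y,t)=G(y)+\exp(t)\,h_2(y).$$
The constraint is of class $C^{1,\alpha}$ for every $\alpha<1$. Let $b\in[0,1)$. Every feasible point has $G(y)\leq b$, so by Case 1 the inequality $y\geq z^b$ forces $y=z^b$. Hence all points $(z^b,t)$ are global Pareto solutions.

However, there is no KKT point at any level. Such a point would satisfy $\mu\nabla g(y,t)=(\lambda_1,\lambda_2,0)\neq0$. The third coordinate gives $h_2(y)=0$, that is, $y\in K^2$. But then $\nabla g(y,t)=0$, a contradiction.
\end{example}

\section{Concluding remarks}
The convexity and Slater assumptions of \cite[Theorem 3.6]{KSDD} serve only to rule out a null set of constraint levels. At all other levels, a stopping test that insists on feasibility and exact complementary slackness can be passed arbitrarily close to every local weak Pareto solution of a Lipschitz problem. Example \ref{null} shows that this cannot be guaranteed at a prescribed level without some assumption, and Example \ref{nokkt} shows that a positive tolerance is needed in general. For constraints of class $C^{\kappa-1,1}$ the solutions themselves pass the exact test at almost every level, and no lower H\"older class has this property.

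We have treated inequality constraints only. Also, the threshold is sharp for locally Lipschitz objectives and for $C^1$ objectives, but for $3\leq m\leq n-2$ we have not determined whether it drops when the objectives are $C^\infty$ or linear.

\end{document}
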